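# A Quadratic Barrier to Interference in Random Matchgate Linear Combinations: Finite Depth, Postselection, and Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled matchgate circuits become universal when they alternate with ancilla mixing, because exponentially many sequences of branches can interfere. We show that this interference is negligible in the loss at Haar-random initialization and costly to create by training. Take independent Haar-random matchgate branches on $n$ qubits, any fixed mixers, input, and observable of norm at most one, and depth and branch number up to $e^{cn}$, where $c>0$ is an absolute constant. Except with probability $e^{-cn^2}$, the postselected loss and its branch derivatives are within $e^{-cn}$ of those of a classical mixture of matchgate circuits, however small the success probability. The mixture can be evaluated in polynomial time for observables of bounded Majorana degree, given the corresponding input moments. The quadratic exponent carries this comparison through training. For the bounded objectives specified below, Metropolis and Langevin training at inverse temperature up to $cn^2$ follow their classical counterparts for exponentially long times. Noiseless gradient descent does so for $\Omega(n)$ constant-size steps at fixed depth, branch number, and degree. The two gradient methods assume unitary mixers and unnormalized losses. With two frozen branches per layer, typically no unitary mixers produce appreciable interference below depth $cn^2/\log n$, whereas depth $O(n^2\log n)$ suffices in an explicit example. We also locate the finite-depth variance crossover for a quadratic observable, and treat circuits that reuse polynomially many branches for up to order $\sqrt{n/\log n}$ calls. The main tool is a bound on matchgate overlap moments that holds for all states and for moment orders proportional to $n$.

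## 1 Introduction

A useful parameterized quantum model needs a measurable training signal and an output that a classical computer cannot reproduce. These requirements often conflict. Expressive circuits tend to have barren plateaus, in which gradients at initialization are exponentially small [1]. The structures known to prevent this often provide a classical simulation as well [2].

A linear combination of unitaries (LCU) offers a way to interpolate between the two cases [3]. Its constituent circuits, or *branches*, can be matchgate circuits, which are classically simulable [4]. Repeated coherent combination gives an operator

$$
A=\sum_{x\in[L]^T}a_x\,U_{T,x_T}\cdots U_{1,x_1},
$$

where $L$ counts branches and $T$ counts layers. We call $x$ a *path*. The amplitudes $a_x$ are set by ancilla operations called *mixers*. For an input $\rho$ and an observable $O$, the loss $\operatorname{Tr}[OA\rho A^\dagger]$ contains one term for each ordered pair of paths. The diagonal terms describe a classical mixture of matchgate circuits, so any advantage over that mixture must come from the remaining terms.

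Koutahi, Kananian, and Jacobsen [5] analyzed two ends of this family. They found inverse-polynomial variances for a single matchgate layer, and exponential concentration under Haar sampling of the group generated by repeated layers. They left open the dependence on depth, gradients of the postselected loss, and correlated branches. Behind these problems is a more basic one: at what depth, or after how much training, does interference begin to affect the output?

At initialization, depth does not help. For independent Haar-random matchgate branches and any fixed input and observable, the total interference is exponentially small up to exponential depth. This includes depths at which there are far more paths than system dimensions. The error is relative to the total path weight, so the result survives postselection. It also determines the finite-depth loss and gradient variances in the benchmark of [5], up to exponentially small errors.

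A statement about typical initializations need not describe a trained circuit, since training selects atypical parameters. Our main result shows how atypical they would have to be. Appreciable interference has probability at most $e^{-cn^2}$. By comparison, a nearly optimal value of a one-qubit observable has probability $e^{-O(n)}$ at fixed depth and branch number. Between these scales a model can be trained substantially while its loss remains that of the mixture.

We apply this separation to Metropolis and Langevin training at inverse temperature at most $cn^2$, to gradient descent within an explicit step budget, and to unrestricted optimization of unitary mixers when $L^2T\log(2T)\leq cn^2$. The probability exponent, the equilibrium temperature threshold, and the two-branch depth threshold are each optimal up to logarithmic factors.

Section 4 treats initialization, including circuits that reuse their branches. Section 5 treats training, and Section 6 establishes sharpness. The longer proofs are in the appendices.

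## 2 Relation to prior work

Our argument combines a high-moment estimate for one matchgate circuit with a recursion over layers and a change of measure.

**Parameterized LCUs.** Khatri, Zohren, and Matos [6] and Koutahi et al. [5] calculate second moments for one layer. Their formulas already show that a single matchgate cross term is exponentially small in mean square. Second moments alone give a failure probability $e^{-O(n)}$, which is the scale on which ordinary training changes the parameter distribution. Our estimate uses moments of order proportional to $n$. The elementary identity by which we pass to normalized losses follows the postselection argument in [5].

**Depth and stacked architectures.** For stacked free-fermion LCUs, Khatri et al. [7] prove a variance lower bound $\Omega(1/(nL^{3T}))$. They compare it with a best known classical cost $O(L^{2T}n^3)$. For bounded-degree observables, our approximation costs a polynomial in $n$, $L$, and $T$ at typical parameters and in the stated training regimes. It does not improve the worst-case cost. Matchgate circuits doped with local non-Gaussian gates form a different ensemble, whose second moments are studied in [8].

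**Classical simulation and training.** Lie-algebraic simulation tracks an invariant operator space of polynomial dimension [9]. We apply that method to the mixture, although the coherent circuit has an exponentially large control algebra [5]. Angrisani et al. [10] simulate expectation values of locally scrambling circuits on average. Girardi and De Palma [11] analyze training in a regime where a linearized model remains accurate. Our comparison does not linearize the loss. The observation that temperature limits how far a Markov training process can depart from its initialization law is used for generalization bounds by Harel et al. [12].

**Matchgate moments.** Low-order moments are central to matchgate shadows [13] and fermion sampling [14]. At arbitrary order, the invariant space is governed by a second orthogonal group acting on the copies, an instance of Howe duality [15]. Recent descriptions of this space, including its dimension and a resolution by coherent states, appear in [16, 17]. We rederive what we need from that structure. The additional step is a bound on the overlap of these coherent states with every product vector.

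**Other ingredients.** The suppression of cross terms between sequences of labels is the defining property of decoherent histories [18]. Our depth construction uses the random subset-product argument of Erdős and Rényi [19]. The algorithm for reused branches uses first-passage decompositions on a tree [20].

## 3 Preliminaries

We describe the circuit and its classical counterpart with the same parameters, so that their outputs and training runs can be compared directly.

### 3.1 Notation

We write $\|\cdot\|_\infty$, $\|\cdot\|_1$, and $\|\cdot\|_{\rm HS}$ for the operator, trace, and Hilbert–Schmidt norms. For a random variable, $\|f\|_{L^q}=(\mathbb E|f|^q)^{1/q}$. Logarithms are natural unless a base is shown.

Throughout, $c>0$ is a sufficiently small absolute constant. Statements involving $c$ assume that $n$ exceeds an absolute constant, that $2\leq L\leq e^{cn}$, and that $1\leq T\leq e^{cn}$.

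Let $\gamma_1,\ldots,\gamma_{2n}$ be the Jordan–Wigner Majorana operators, so that $Z_j=-i\gamma_{2j-1}\gamma_{2j}$. The *matchgate group* $G$ is the compact connected group with Lie algebra $\operatorname{span}_{\mathbb R}\{\gamma_a\gamma_b:a<b\}$. Conjugation by $G$ rotates the Majorana operators by $\mathrm{SO}(2n)$. The two eigenspaces of the parity $P=Z^{\otimes n}$ are inequivalent irreducible representations of $G$.

For $S\subseteq[2n]$, let $\gamma_S$ be the ordered product of its Majorana operators. A *degree-$r$ observable*, with $1\leq r\leq2n$, is a Hermitian operator

$$
O=\sum_{|S|\leq r}o_S\gamma_S,\qquad \sum_S|o_S|\leq1 .
$$

### 3.2 Layers, paths, and losses

Layer $t$ applies $S_t=\sum_\ell|\ell\rangle\langle\ell|\otimes U_{t,\ell}$, with $U_{t,\ell}\in G$. For mixers $C_0,\ldots,C_T\in M_L(\mathbb C)$, the selected block is

$$
A=(\langle1|C_T\otimes\mathbb I)\,S_T\,(C_{T-1}\otimes\mathbb I)\cdots S_1\,(C_0|1\rangle\otimes\mathbb I)=\sum_xa_xU_x. \tag{1}
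$$

Here $U_x=U_{T,x_T}\cdots U_{1,x_1}$ and $a_x=\prod_{t=0}^T(C_t)_{x_{t+1}x_t}$, with $x_0=x_{T+1}=1$.

Unitary mixers give the interleaved circuits of [5]. Rank-one mixers give stacked LCUs, and $T=1$ gives a single-pass LCU. With $L=2$, conjugating an ancilla $X$ rotation by the controlled matchgate $Z_1Z_2$ applies $e^{isZ_1Z_2}$ when the ancilla is in $|+\rangle$. This interaction makes matchgate circuits computationally universal [21].

For a density matrix $\rho$ and a Hermitian $O$ with $\|O\|_\infty\leq1$, the unnormalized and normalized losses are

$$
\mathcal L=\operatorname{Tr}[OA\rho A^\dagger],\qquad
\mathcal N=\mathcal L/\operatorname{Tr}[A\rho A^\dagger].
$$

We use the convention $0/0=0$.

### 3.3 The path mixture

Measuring the ancilla label at every layer removes the cross terms and leaves a weighted Markov chain of branch labels.

**Definition 3.1 (Mixture and interference).** Set

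$$
z=\sum_x|a_x|^2,\qquad
\mathcal L^{\rm cl}=\sum_x|a_x|^2\operatorname{Tr}[OU_x\rho U_x^\dagger],\qquad
\mathcal N^{\rm cl}=\mathcal L^{\rm cl}/z .
$$

The *interference* is $\mathcal I=\mathcal L-\mathcal L^{\rm cl}$.

The total path weight $z$ depends only on the mixers. It is at most one when they are contractions.

**Proposition 3.2 (Evaluation of the mixture).** *Fix $r$ and let $O$ be a degree-$r$ observable. Given the mixers, the branch rotations, and the moments $\operatorname{Tr}[\gamma_S\rho]$ for $|S|\leq r$, one can compute $z$, $\mathcal L^{\rm cl}$, and their first derivatives in $\operatorname{poly}(n,L,T)$ arithmetic operations.*

*Proof.* Start from $O_{T,j}=\delta_{j1}O$ and set

$$
O_{t-1,\ell}=U_{t,\ell}^\dagger\Big(\sum_j|(C_t)_{j\ell}|^2O_{t,j}\Big)U_{t,\ell}.
$$

Then $\mathcal L^{\rm cl}=\sum_j|(C_0)_{j1}|^2\operatorname{Tr}[O_{0,j}\rho]$. Every operator in the recursion has Majorana degree at most $r$, and hence at most $(2n+1)^r$ coefficients. Taking $O=\mathbb I$ gives $z$. Differentiating the recursion gives the derivatives. ∎

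The required moments are efficiently computable for product, stabilizer, and fermionic Gaussian inputs.

### 3.4 Scope

Our results concern expectation values, and do not give an algorithm for sampling all output qubits. Inputs and observables are fixed independently of the random branches. A union bound covers any prescribed family of $e^{cn^2/2}$ such pairs in Theorem 4.2, including all basis inputs with all Pauli observables. Initializations that deliberately make the branches nearly equal fall outside our hypotheses.

## 4 Interference at initialization

We first bound one overlap, and then show that the bound accumulates slowly over layers.

### 4.1 Overlap moments

The states meeting at a late layer can be far from Gaussian. We therefore need an estimate that is uniform over both vectors. For Haar-random $U\in G$, define

$$
\mu_q=\sup_{\|\phi\|=\|\psi\|=1}\big\|\langle\phi|U|\psi\rangle\big\|_{L^q}.
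$$

Schur's lemma gives $\mu_2=2^{(1-n)/2}$.

**Theorem 4.1 (Uniform overlap moments).** *For all integers $n\geq2$ and $k\geq1$,*

$$
\mu_{2k}\leq\Big(1+\frac{2n}{k}\Big)^{k/2}\cos^n\frac\pi8 . \tag{2}
$$

*In particular, $\mu_q\leq e^{-n/20}$ for every even $q\leq n/50$.*

Proof in Appendix A.

The proof resolves the Haar average on $2k$ copies into Gaussian vectors. Each of these vectors is highly entangled across some division of the copies, so its overlap with every product vector is exponentially small in $nk$. For $k\leq n/100$, this gain exceeds the dimension of the invariant space.

### 4.2 Independent layers

A *branch derivative* $\partial$ is the derivative at $s=0$ under the replacement $U_{t,\ell}\mapsto e^{s\gamma_a\gamma_b}U_{t,\ell}$.

**Theorem 4.2 (Reduction to the path mixture).** *Let the branches be independent and Haar-random on $G$. Fix arbitrary mixers, an input $\rho$, and an observable with $\|O\|_\infty\leq1$. For $q\geq1$, put*

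$$
\varepsilon_q=\big(1+(L-1)\mu_q\big)^T-1 .
$$

*Then, for every branch derivative,*

$$
\|\mathcal I\|_{L^q}\leq\varepsilon_qz,\qquad
\|\partial\mathcal I\|_{L^q}\leq2\varepsilon_qz,\qquad
\|\mathcal N-\mathcal N^{\rm cl}\|_{L^q}\leq2\varepsilon_q . \tag{3}
$$

*For $L,T\leq e^{cn}$, outside an event of probability at most $e^{-cn^2}$, all branch derivatives satisfy*

$$
|\mathcal I|,\ |\partial\mathcal I|\leq e^{-cn}z,\qquad
|\mathcal N-\mathcal N^{\rm cl}|,\ |\partial\mathcal N-\partial\mathcal N^{\rm cl}|\leq e^{-cn}. \tag{4}
$$

We prove the first inequality here. The others follow from it in Appendix B.

*Proof of the bound on $\mathcal I$.* By linearity and Minkowski's inequality, assume $\rho=|\psi\rangle\langle\psi|$. Define the coherent vectors and their classical counterparts by

$$
\psi_{0,j}=(C_0)_{j1}\psi,\qquad
\psi_{t,j}=\sum_\ell(C_t)_{j\ell}U_{t,\ell}\psi_{t-1,\ell},
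$$

$$
\sigma_{0,j}=|(C_0)_{j1}|^2\rho,\qquad
\sigma_{t,j}=\sum_\ell|(C_t)_{j\ell}|^2U_{t,\ell}\sigma_{t-1,\ell}U_{t,\ell}^\dagger .
$$

The traces $z_{t,j}=\operatorname{Tr}\sigma_{t,j}$ are deterministic. Let $e_t=(1+(L-1)\mu_q)^t-1$. We claim that every fixed Hermitian contraction $O$ satisfies

$$
\big\|\langle\psi_{t,j}|O|\psi_{t,j}\rangle-\operatorname{Tr}[O\sigma_{t,j}]\big\|_{L^q}\leq e_tz_{t,j}. \tag{5}
$$

This is immediate for $t=0$. For the induction step, expand $\psi_{t,j}$.

In a diagonal term, condition on $U_{t,\ell}$ and apply the induction hypothesis to $U_{t,\ell}^\dagger OU_{t,\ell}$. The diagonal errors sum to at most $e_{t-1}z_{t,j}$.

In a term with $\ell\neq\ell'$, condition on everything except $U_{t,\ell}$. The conditional $L^q$ norm of the overlap is at most $\mu_q\|\psi_{t-1,\ell}\|\|\psi_{t-1,\ell'}\|$. By Cauchy–Schwarz and the induction hypothesis with $O=\mathbb I$, its full $L^q$ norm is at most

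$$
\mu_q(1+e_{t-1})\sqrt{z_{t-1,\ell}\,z_{t-1,\ell'}} .
$$

Put $y_\ell=|(C_t)_{j\ell}|\sqrt{z_{t-1,\ell}}$. Then $\sum_{\ell\neq\ell'}y_\ell y_{\ell'}\leq(L-1)\sum_\ell y_\ell^2=(L-1)z_{t,j}$. The total error is therefore at most

$$
\big[e_{t-1}+(L-1)\mu_q(1+e_{t-1})\big]z_{t,j}=e_tz_{t,j}.
$$

Taking $t=T$ and $j=1$ finishes the proof. ∎

### 4.3 Variance at finite depth

The mixture averages uncorrelated path signals. Its variance is therefore governed by

$$
Q=\sum_x|a_x|^4,\qquad Q_{t,\ell}=\sum_{x:\,x_t=\ell}|a_x|^4 .
$$

Both sums are obtained by multiplying the matrices with entries $|(C_t)_{j\ell}|^4$.

**Corollary 4.3 (Finite-depth variances).** *Let $n\geq3$, $\rho=|0^n\rangle\langle0^n|$, and $O=Z_1$. For independent Haar-random branches and fixed mixers with $z>0$,*

$$
\Big|\operatorname{sd}(\mathcal L)-\sqrt{\tfrac{Q}{2n-1}}\Big|\leq\varepsilon_2z,\qquad
\Big|\operatorname{sd}(\mathcal N)-\tfrac1z\sqrt{\tfrac{Q}{2n-1}}\Big|\leq2\varepsilon_2 .
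$$

*For a derivative of branch $\ell$ in a layer $t<T$,*

$$
\Big|\operatorname{sd}(\partial\mathcal L)-\sqrt{\tfrac{16(n-1)}{n(2n-1)^2}\,Q_{t,\ell}}\Big|\leq2\varepsilon_2z .
$$

Proof in Appendix B.

**Example 4.4 (Strong and weak mixing).** Use the input and observable of the corollary, fix $L$, and let $T$ be polynomial in $n$.

If the mixers are unitary with all entries of modulus $L^{-1/2}$, then $z=1/L$ and $Q=L^{-T-2}$. Hence

$$
\operatorname{Var}(\mathcal L)=(1+o(1))\frac{L^{-T-2}}{2n-1}
\qquad\text{when }T\log_2L\leq n-4\log_2n .
$$

For $T\log_2L\geq n$, the variance is $O(T^22^{-n})$. The signal thus remains inverse-polynomial up to logarithmic depth. It reaches the joint Haar scale of [5], within polynomial factors, at depth $n/\log_2L+O(\log n)$.

If instead $L=2$ and every mixer is a rotation through $(T+1)^{-1/2}$, the constant path has weight bounded away from zero. The loss variance is then $\Theta(n^{-1})$, and the variance of a branch-$1$ derivative in a layer $t<T$ is $\Theta(n^{-2})$. This circuit has no barren plateau, and $\sum_x|a_x|=e^{\Theta(\sqrt T)}$ makes direct sampling of its coherent path expansion expensive. Theorem 4.2 and Proposition 3.2 nevertheless evaluate its typical loss in polynomial time.

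### 4.4 Reused branches

Quantum singular value transformation applies one LCU and its inverse repeatedly [22], as in the Quixer architecture [23]. Its layers are not independent, and inverse pairs cancel exactly.

To cover such circuits, let $U_1,\ldots,U_L$ be independent Haar-random matchgates. Let $s$ range over the identity $e$ and the letters $g_\ell^{\pm1}$ of a free group. Write $u(U)$ for the evaluation of a word $u$ at $g_\ell=U_\ell$. For fixed matrices $B_{t,s}\in M_m(\mathbb C)$, consider

$$
A=(\langle1|\otimes\mathbb I)\,V_T\cdots V_1\,(|1\rangle\otimes\mathbb I),\qquad
V_t=\sum_sB_{t,s}\otimes s(U). \tag{6}
$$

After cancellation, $A=\sum_ua_u\,u(U)$, with the sum over reduced words. Define $z$, $\mathcal L^{\rm cl}$, and $\mathcal I$ as before, with reduced words in place of paths.

**Theorem 4.5 (Reduction for reused branches).** *For the circuit (6), any fixed input, any fixed degree-$r$ observable, and every even $q\leq n/(2000\,T^2\log 2T)$,*

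$$
\|\mathcal I\|_{L^q}\leq(2L+1)^T(2n+1)^re^{-n/25}z . \tag{7}
$$

*Suppose $T^2\log2T\leq cn$ and $T\log(2L+1)+r\log(2n+1)\leq cn$. Then $|\mathcal I|\leq e^{-cn}z$ and $|\mathcal N-\mathcal N^{\rm cl}|\leq e^{-cn}$, except with probability*

$$
\exp\!\big(-cn^2/(T^2\log2T)\big).
$$

*For fixed $r$ and given input moments, $\mathcal L^{\rm cl}$ and $z$ can be computed in $\operatorname{poly}(n,L,T,m)$ arithmetic operations.*

Proof in Appendix C.

In this range, the only interference that survives is between paths representing the same reduced word, and that interference can be summed classically.

## 5 Interference during training

We return to the circuit (1) and write $\theta$ for all its branches and mixers. Under the initialization law $\nu_0$, the branches are independent Haar-random matchgates. The mixers are contractions drawn from any law independent of the branches.

### 5.1 The cost of changing the parameter law

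The following statement makes no assumption about how the new law is produced. In particular, its branches and mixers may all be correlated.

**Corollary 5.1 (Information barrier).** *Fix $\rho$ and $O$, and let $\nu$ be a law on the parameters. If $\nu\leq e^\kappa\nu_0$, then (4) fails with $\nu$-probability at most $e^{\kappa-cn^2}$. If only the relative entropy satisfies $D(\nu\|\nu_0)\leq\kappa$, the failure probability is at most $(\kappa+\log2)/(cn^2)$.*

*Proof.* Conditioning on the mixers in Theorem 4.2 shows that the failure event $\mathcal B$ has $\nu_0(\mathcal B)\leq e^{-cn^2}$. This gives the first claim. Data processing gives $D(\nu\|\nu_0)\geq\nu(\mathcal B)\log(1/\nu_0(\mathcal B))-\log2$, and hence the second. ∎

To reproduce a training run, we must also control its intermediate steps. We consider objectives

$$
F(\theta)=\frac1N\sum_{j=1}^N\varphi_j(f_j(\theta)), \tag{8}
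$$

where $f_j$ is the normalized or unnormalized loss for a fixed pair $(\rho_j,O_j)$. Each $\varphi_j:[-1,1]\to[0,1]$ is twice continuously differentiable, with $|\varphi_j'|,|\varphi_j''|\leq1$. This includes rescaled squared error. Replacing every $f_j$ by its mixture value defines $F^{\rm cl}$.

For gradient methods we use the *smooth setting*. Here the mixers are unitary, the $f_j$ are unnormalized losses of degree-$r$ observables, and $\nu_0$ is Haar measure on

$$
\mathcal M=G^{LT}\times\mathrm U(L)^{T+1}.
$$

We declare the generators $\gamma_a\gamma_b$ of each branch, together with a Hilbert–Schmidt orthonormal basis for each mixer algebra, to be an orthonormal basis $X_1,\ldots,X_M$. This defines a bi-invariant metric. Write $\partial_if(\theta)=\frac{d}{ds}f(e^{sX_i}\theta)|_{s=0}$ and $\nabla f=\sum_i(\partial_if)X_i$.

### 5.2 Thermal training

A Metropolis step proposes $\theta'$ using a prescribed kernel that is reversible with respect to $\nu_0$. It accepts with probability $\min\{1,e^{-\beta(F(\theta')-F(\theta))}\}$, where $\beta$ is the inverse temperature. The Langevin diffusion has generator $\beta^{-1}\sum_i\partial_i^2-\sum_i(\partial_iF)\partial_i$.

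**Theorem 5.2 (Thermal training follows the mixture).** *Let $F$ have the form (8), and start from $\nu_0$.*

*(i) Run at most $e^{cn}$ Metropolis steps with a fixed nondecreasing schedule $0\leq\beta_s\leq cn^2$. The laws of the entire runs for $F$ and $F^{\rm cl}$ have total variation distance at most $e^{-cn}$.*

*(ii) In the smooth setting, the same bound holds for the Langevin diffusions on the time interval $[0,e^{cn}]$, for any $0<\beta\leq cn^2$.*

*In both cases, the parameter law at each fixed time is at most $e^{\beta}\nu_0$, where $\beta$ is the largest inverse temperature used.*

Proof in Appendix D.

The last assertion lets Corollary 5.1 control the trained model's predictions on test inputs, for example when $\beta\leq cn^2/2$. Under the hypotheses of Proposition 3.2, part (i) is a classical polynomial-time simulation of any polynomially long run, provided its initialization and proposals can be sampled efficiently.

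For the reused circuits of Theorem 4.5, part (i) holds for normalized losses with $n^2$ replaced by $n^2/(T^2\log2T)$. Appendix D covers this case as well.

### 5.3 Noiseless gradient descent

Without noise, the density is controlled by how quickly the update contracts volume. Each layer has order $n^2$ parameters, but the second derivatives of the mixture have trace norm only of order $n$ at fixed $r$, $L$, and $T$.

**Theorem 5.3 (Gradient descent follows the mixture).** *Work in the smooth setting and put $\Lambda=2(r+1)\sqrt{T+1}$. Fix objectives $F_0,\ldots,F_{S-1}$ of the form (8), and step sizes satisfying*

$$
0<\eta_s\leq\frac1{4\Lambda^2},\qquad
\tau:=\Lambda^2\sum_{s<S}\eta_s\leq\frac{cn^2}{(nr+L^2)(T+1)} .
$$

*From a common Haar-random point, run*

$$
\theta_{s+1}=e^{-\eta_s\nabla F_s(\theta_s)}\theta_s,\qquad
\vartheta_{s+1}=e^{-\eta_s\nabla F_s^{\rm cl}(\vartheta_s)}\vartheta_s .
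$$

*Fix also a test input and a degree-$r$ test observable. Except with probability $e^{-cn^2}$,*

$$
\max_{s\leq S}\operatorname{dist}(\theta_s,\vartheta_s)\leq e^{-cn},\qquad
|\mathcal L(\theta_S)-\mathcal L^{\rm cl}(\vartheta_S)|\leq e^{-cn}.
$$

Proof in Appendix D.

Allowing the objective to change covers minibatches chosen independently of the initialization.

### 5.4 Unrestricted coefficient optimization

When the branches are frozen, we can control all unitary mixers at once. The result then applies to any method of choosing them.

**Theorem 5.4 (Uniformity over mixers).** *Fix $\rho$ and $O$ with $\|O\|_\infty\leq1$, and suppose $L^2T\log2T\leq cn^2$. Except with probability $e^{-cn^2}$ over independent Haar-random branches,*

$$
\sup_{C_0,\ldots,C_T\in\mathrm U(L)}|\mathcal I|\leq e^{-cn}.
$$

Proof in Appendix D.

The mixture depends only on the moduli of the mixer entries. In this range of depths, tuning their phases therefore has an exponentially small effect.

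| Result | Main restrictions | Proof |
|---|---|---|
| Losses and branch derivatives | Independent Haar-random branches; $L,T\leq e^{cn}$ | Section 4.2, Appendix B |
| Reused branches | $T^2\log2T\leq cn$; stated bounds on $L$ and the degree | Appendix C |
| Metropolis training | Objective (8); $\beta\leq cn^2$ | Appendix D |
| Langevin training | Smooth setting; $\beta\leq cn^2$ | Appendix D |
| Gradient descent | Smooth setting; stated step budget | Appendix D |
| All unitary mixers | Frozen branches; $L^2T\log2T\leq cn^2$ | Appendix D |

*Table 1. Ranges of the comparison theorems. Efficient classical evaluation also requires bounded observable degree and the corresponding input moments.*

## 6 Sharpness of the barrier

Interference can be created at a cost only logarithmically above our bounds. It is then visible in the acceptance probability.

**Theorem 6.1 (Interference above the barrier).** *There is an absolute constant $b$ such that the following statements hold for $n\geq2$, $L=2$, $\rho=|0^n\rangle\langle0^n|$, and $O=\mathbb I$.*

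*(i) For $T=1$, Hadamard mixers, and Haar-random branches, $\Pr[\mathcal I\geq1/4]\geq e^{-bn^2\log n}$.*

*(ii) For the same circuit, let $F=(1-\mathcal L)/2$. If $\beta\geq bn^2\log n$, the Gibbs law proportional to $e^{-\beta F}\nu_0$ has mean interference at least $1/8$.*

*(iii) If $T\geq bn^2\log n$, then with probability at least $1-e^{-n^2}$ over the Haar-random branches there are unitary mixers for which $\mathcal I\geq1/4$.*

Proof in Appendix E.

Parts (ii) and (iii) concern equilibrium and existence. They do not bound the time needed to find the interfering parameters.

Below the barrier there is still room to optimize a loss, even at depths where Example 4.4 gives a superpolynomially small initial signal.

**Proposition 6.2 (Optimization below the barrier).** *Fix contractive mixers with $z>0$. Let $\rho=|0^n\rangle\langle0^n|$, $O=Z_1$, $F=(1-\mathcal N)/2$, and $0<\delta<1$. If*

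$$
\frac{4nLT}{\delta}\log\frac{3T}{\delta}\leq\beta\leq cn^2,
$$

*then the mean of $F$ under the Gibbs law is at most $2\delta+e^{-cn}$.*

Proof in Appendix E.

## 7 Conclusion

For independent Haar-random matchgate branches, a deep coherent combination has essentially the same loss and branch gradients as a classical mixture. This holds after postselection and in examples with no barren plateau. The exceptional parameters have measure at most $e^{-cn^2}$, which is small enough that several standard training procedures avoid them within explicit ranges.

A matchgate LCU whose losses differ appreciably from the mixture with constant probability must therefore have a parameter law at relative entropy $\Omega(n^2)$ from independent Haar initialization. This departure can be built into the initialization or acquired in training.

Several questions remain. Our bounds leave a logarithmic gap in the cost of constant interference. They do not describe reuse beyond order $\sqrt{n/\log n}$ calls, or training beyond the stated budgets. It would be especially useful to know whether each further order $n^2$ of relative entropy can increase the classical simulation cost by only a bounded factor.

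## Appendix A. Overlap moments

We identify the invariant vectors on $2k$ copies, bound their overlaps with product vectors, and combine the two estimates.

On $(\mathbb C^{2^n})^{\otimes2k}$, define the anticommuting Majorana operators

$$
\gamma_{j,a}=P^{\otimes(j-1)}\otimes\gamma_a\otimes\mathbb I^{\otimes(2k-j)},\qquad j\in[2k],\ a\in[2n].
$$

A fermionic Gaussian state is determined by its two-point correlations through Wick's rule [25]. Call a unit vector $\Omega$ *aligned* if it is Gaussian and

$$
\langle\Omega|i\gamma_{j,a}\gamma_{j',a'}|\Omega\rangle=\Gamma_{jj'}\delta_{aa'}\qquad\big((j,a)\neq(j',a')\big)
$$

for a real antisymmetric orthogonal $2k\times2k$ matrix $\Gamma$.

**Lemma A.1 (Invariant projector).** *The projector $\Pi_k=\mathbb E\,U^{\otimes2k}$ has rank $D_k\leq(1+2n/k)^{k^2}$. Moreover, $\Pi_k/D_k$ is an average of projectors onto aligned vectors.*

*Proof. Step 1: two Casimir operators.* Put

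$$
H_{ab}=\tfrac12\sum_j\gamma_{j,a}\gamma_{j,b},\qquad
K_{ij}=\tfrac12\sum_a\gamma_{i,a}\gamma_{j,a}.
$$

The $H_{ab}$ generate the action $U^{\otimes2k}$. The $K_{ij}$ represent the standard generators of $\mathfrak{so}(2k)$. Anticommutation gives

$$
-H_{ab}^2=\frac k2-\frac12\sum_{i<j}\gamma_{i,a}\gamma_{i,b}\gamma_{j,a}\gamma_{j,b},\qquad
-K_{ij}^2=\frac n2+\frac12\sum_{a<b}\gamma_{i,a}\gamma_{i,b}\gamma_{j,a}\gamma_{j,b}.
$$

The quartic terms cancel on summation, leaving

$$
-\sum_{a<b}H_{ab}^2-\sum_{i<j}K_{ij}^2=nk(n+k-1)\,\mathbb I .
$$

The range of $\Pi_k$ is the common kernel of the anti-Hermitian operators $H_{ab}$. It is therefore the eigenspace of $-\sum K_{ij}^2$ with eigenvalue $nk(n+k-1)$.

*Step 2: highest weights.* On an irreducible $\mathfrak{so}(2k)$ module with highest weight $\lambda_1\geq\cdots\geq\lambda_{k-1}\geq|\lambda_k|$, this Casimir operator equals $\sum_j\lambda_j(\lambda_j+2k-2j)$ [24]. The weights are joint eigenvalues of the operators $iK_{2j-1,2j}$, so $|\lambda_j|\leq n$. The required eigenvalue therefore occurs exactly for $\lambda=(n,\ldots,n,\pm n)$. For $k=1$, these are the two characters $\pm n$.

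Either weight fixes the eigenvalue of all $2nk$ commuting involutions $i\gamma_{2j-1,a}\gamma_{2j,a}$. Its weight space is thus one-dimensional, spanned by an aligned vector $\Omega_\pm$. Adding a positive root would produce a coordinate larger than $n$, so both are highest-weight vectors. The range of $\Pi_k$ is the sum of the two irreducible modules they generate.

*Step 3: dimension and resolution.* By Weyl's dimension formula, each module has dimension

$$
\prod_{0\leq i<j\leq k-1}\frac{2n+i+j}{i+j}
\leq\prod_{j=1}^{k-1}\Big(1+\frac{2n}j\Big)^j
\leq\Big(1+\frac{2n}k\Big)^{k(k-1)} .
$$

We used that $(1+2n/j)^j$ increases with $j$. Since $2\leq(1+2n/k)^k$, the rank bound follows.

The group generated by the $K_{ij}$ rotates the copy index, so it preserves the set of aligned vectors. By Schur's lemma, averaging $|\Omega_\pm\rangle\langle\Omega_\pm|$ over this group gives the normalized projector onto its module. Averaging over the sign gives $\Pi_k/D_k$. ∎

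**Lemma A.2 (Overlap with a product vector).** *If $\Omega$ is aligned and $\Psi=\psi_1\otimes\cdots\otimes\psi_{2k}$ is a product of unit vectors of definite parity, then*

$$
|\langle\Omega|\Psi\rangle|^2\leq\cos^{2nk}(\pi/8).
$$

*Proof. Step 1: choose half of the copies.* The matrix $\Gamma$ has zero diagonal and squared Hilbert–Schmidt norm $2k$. For a uniformly random $k$-element set $V\subset[2k]$, its principal submatrix satisfies

$$
\mathbb E\|\Gamma_V\|_{\rm HS}^2=\frac{k(k-1)}{2k-1}\leq\frac k2 .
$$

Fix $V$ with $\|\Gamma_V\|_{\rm HS}^2\leq k/2$. The singular values $s_1,\ldots,s_k$ of $\Gamma_V$ then have mean at most $1/\sqrt2$. They occur in equal pairs, with one additional zero when $k$ is odd. Write $t_h$ for the value in pair $h$.

*Step 2: restrict the Gaussian state.* Let $\mathcal C_V$ be the algebra generated by the $\gamma_{j,a}$ with $j\in V$. The restriction of $\Omega$ to this algebra obeys Wick's rule with covariance $\Gamma_V\otimes\mathbb I_{2n}$. After an orthogonal change of the copy index, its density with respect to the normalized trace is

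$$
\varrho=\prod_{a=1}^{2n}\prod_{h=1}^{\lfloor k/2\rfloor}\big(\mathbb I+t_h\,i\gamma'_{2h-1,a}\gamma'_{2h,a}\big).
$$

The arithmetic–geometric mean inequality gives

$$
\|\varrho\|_\infty\leq\prod_{j=1}^k(1+s_j)^n\leq(1+1/\sqrt2)^{nk}.
$$

*Step 3: test the product vector.* Let $E$ apply $|\psi_j\rangle\langle\psi_j|$ to each copy in $V$ and the identity elsewhere. Each factor commutes with parity, so it is an even Majorana polynomial. The parity strings cancel in even products, and hence $E\in\mathcal C_V$. Its normalized trace is $2^{-nk}$. Therefore

$$
|\langle\Omega|\Psi\rangle|^2\leq\langle\Omega|E|\Omega\rangle
\leq\Big(\frac{1+1/\sqrt2}{2}\Big)^{nk}=\cos^{2nk}(\pi/8).\qquad∎
$$

*Proof of Theorem 4.1.* Decompose $\phi$ and $\psi$ by parity. Since $U$ preserves parity and $\sum_\pm\|\phi_\pm\|\|\psi_\pm\|\leq1$, Minkowski's inequality reduces the claim to vectors of definite parity.

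The unitary $J=\gamma_1\gamma_3\cdots\gamma_{2n-1}$ satisfies $J\gamma_aJ^\dagger=(-1)^{n-1}\overline{\gamma_a}$. Thus $\overline U=JUJ^\dagger$ for $U\in G$, and

$$
\overline{\langle\phi|U|\psi\rangle}=\langle J^\dagger\overline\phi\,|\,U\,|\,J^\dagger\overline\psi\rangle . \tag{9}
$$

It follows that $\mathbb E|\langle\phi|U|\psi\rangle|^{2k}=\langle\Phi|\Pi_k|\Psi\rangle$, where $\Phi$ and $\Psi$ are products of unit vectors of definite parity. The two lemmas bound this by $D_k\cos^{2nk}(\pi/8)$, proving (2).

For $k\leq n/100$, the first factor in (2) is at most $201^{n/200}<e^{0.027n}$. Also $\cos(\pi/8)<e^{-0.079}$. This proves the last assertion. ∎

## Appendix B. Derivatives, normalization, and variances

From now on, let $p=2\lfloor n/100\rfloor$. For $n\geq100$ we have $n/100\leq p\leq n/50$. When $L,T\leq e^{cn}$, Theorem 4.1 gives

$$
\varepsilon_p\leq2LTe^{-n/20}.
$$

The number of parameters is $e^{O(cn)}$. All implied constants in such exponents are absolute. For sufficiently small $c$, Markov's inequality gives the implication

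$$
\|f\|_{L^p}\leq e^{-n/20+O(cn)}
\quad\Longrightarrow\quad
\Pr\big[|f|>e^{-n/30}\big]\leq e^{-n^2/10^4}. \tag{10}
$$

We also use Bernstein's inequality [26]: a finite exponential sum $h$ with real frequencies in $[-\omega,\omega]$ satisfies $\sup|h'|\leq\omega\sup|h|$.

**Lemma B.1 (Derivative bound).** *Let $f$ be a polynomial of degree at most one in the entries of each parameter matrix, and at most one in their conjugates. Suppose one matrix is Haar-random on its group and independent of the others. Let $\partial$ differentiate its left multiplication by $e^{sX}$, where $X$ lies in that group's Lie algebra and $\|X\|_\infty\leq1$. Then $\partial f$ has the same form, and $\|\partial f\|_{L^q}\leq2\|f\|_{L^q}$.*

*Proof.* Differentiation substitutes linear expressions for matrix entries, so it preserves the degree conditions. For $g$ in the unit ball of the dual of $L^q$, put $h(s)=\mathbb E[f(e^{sX}\theta)g(\theta)]$. Its frequencies lie in $[-2,2]$. Haar invariance gives $|h(s)|\leq\|f\|_{L^q}$. Apply Bernstein's inequality at zero and take the supremum over $g$. ∎

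Both $\mathcal L$ and $\mathcal L^{\rm cl}$ have the form required by the lemma.

*Completion of the proof of Theorem 4.2.* If $z=0$, all quantities vanish. Assume $z>0$. Lemma B.1 gives the second inequality in (3).

Write $\operatorname{Tr}[A\rho A^\dagger]=z+\mathcal I_0$, so that $\mathcal I_0$ is the interference for $O=\mathbb I$. Then

$$
\mathcal N-\mathcal N^{\rm cl}=\frac{\mathcal I-\mathcal N\,\mathcal I_0}{z}. \tag{11}
$$

Since $|\mathcal N|\leq1$, the third inequality follows.

Put $\delta=e^{-n/30}$. By (10) and a union bound, $\mathcal I$, $\mathcal I_0$, and all their branch derivatives have modulus at most $\delta z$, except with probability $e^{-cn^2}$. On this event, (11) has modulus at most $2\delta$. Since $\partial z=0$,

$$
\partial\mathcal N=\frac{\partial\mathcal L^{\rm cl}+\partial\mathcal I-\mathcal N\,\partial\mathcal I_0}{z+\mathcal I_0}.
$$

Using $|\partial\mathcal L^{\rm cl}|\leq2z$ and $z+\mathcal I_0\geq z/2$, we obtain $|\partial\mathcal N-\partial\mathcal N^{\rm cl}|\leq8\delta$. This proves (4). ∎

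*Proof of Corollary 4.3.* Put $m_x=\operatorname{Tr}[Z_1U_x\rho U_x^\dagger]$. The Haar average of a quadratic Majorana monomial is zero. Thus $m_x$ and $\partial m_x$ have zero conditional mean when any one branch on the path is averaged. If $x\neq x'$, some branch occurs on $x$ and not on $x'$. Distinct path signals are therefore uncorrelated, as are their derivatives.

For a Haar-rotated vacuum, let $\Gamma_{ab}$ be the expectation of $i\gamma_a\gamma_b$. Then $\sum_{a<b}\Gamma_{ab}^2=n$. For $n\geq3$, invariance under signed permutations of determinant one makes these $n(2n-1)$ coordinates uncorrelated and identically distributed. Each has variance $1/(2n-1)$. Hence $\operatorname{Var}(\mathcal L^{\rm cl})=Q/(2n-1)$.

Now let $x_t=\ell$ and $t<T$. The later layers rotate the observable to $\sum_{e<f}o_{ef}\,i\gamma_e\gamma_f$, where $\mathbb E\,o_{ef}^2=1/(n(2n-1))$. These coefficients are independent of the state after layer $t$. Exactly $4(n-1)$ monomials fail to commute with $\gamma_a\gamma_b$. Their commutators are distinct quadratic monomials with coefficients of modulus two. Consequently,

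$$
\operatorname{Var}(\partial m_x)=\frac{4\cdot4(n-1)}{n(2n-1)^2}.
$$

Sum with weights $|a_x|^4$. The three claims now follow from (3) and $|\operatorname{sd}(f)-\operatorname{sd}(g)|\leq\|f-g\|_{L^2}$. ∎

## Appendix C. Reused branches

A repeated branch cannot be averaged one occurrence at a time. We instead average all its occurrences together.

**Lemma C.1 (Word overlaps).** *Let $u$ be a nonempty reduced word of length at most $2T$, and let $q\leq n/(2000T^2\log2T)$ be even. For fixed unit vectors,*

$$
\big\|\langle\phi|u(U)|\psi\rangle\big\|_{L^q}\leq e^{-n/25}.
$$

*Proof. Step 1: conjugation invariance.* Put $\pi(U)=U^{\otimes q}$ and $W=\mathbb E\,\pi(u(U))$. By (9), the required moment is $\langle\Phi|W|\Psi\rangle$ for unit product vectors $\Phi,\Psi$.

Simultaneous conjugation preserves the law of the branches. Thus $W$ is fixed by the Hilbert–Schmidt orthogonal projection $\mathcal T(X)=\mathbb E_V\,\pi(V)X\pi(V)^\dagger$. Hölder's inequality, applied to $2q$ overlaps, gives

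$$
\|\mathcal T(|\Psi\rangle\langle\Phi|)\|_{\rm HS}^2
=\mathbb E_V\big[\langle\Psi|\pi(V)|\Psi\rangle\,\overline{\langle\Phi|\pi(V)|\Phi\rangle}\big]
\leq\mu_{2q}^{2q}.
$$

Therefore $|\langle\Phi|W|\Psi\rangle|\leq\|W\|_{\rm HS}\,\mu_{2q}^q$.

*Step 2: the norm of $W$.* Suppose $g_\ell^{\pm1}$ occurs $m_\ell>0$ times, and put $k_\ell=qm_\ell/2$. Write the inverse entries as $\pi(U_\ell^{-1})_{ij}=\overline{\pi(U_\ell)_{ji}}$. Averaging all occurrences gives the entries of a projector $\sum_vvv^\dagger$ onto invariant tensors. By $\overline U=JUJ^\dagger$, its rank is $D_{k_\ell}$. The unit tensor $v$ carries the row indices of $\pi(U_\ell)$, and $\overline v$ carries its column indices.

Thus $W$ is a sum of $\prod_\ell D_{k_\ell}$ contractions of unit tensors. Each summed index joins adjacent letters of the word. It joins two legs of one tensor only when those letters are $g_\ell g_\ell^{-1}$ or $g_\ell^{-1}g_\ell$, which cannot occur in a reduced word.

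Contracting two tensors over all their shared indices gives Hilbert–Schmidt norm at most the product of their norms. It also leaves no index joining the merged tensor to itself. Merging the tensors successively therefore bounds each contraction by one. Since $\sum_\ell k_\ell\leq qT$, Lemma A.1 gives

$$
\|W\|_{\rm HS}\leq\prod_\ell D_{k_\ell}\leq\Big(1+\frac{2n}{qT}\Big)^{q^2T^2}.
$$

*Step 3: constants.* Put $y=qT/n\leq1/(2000T\log2T)$. The function $y\log(1+2/y)$ is increasing, and $1+4000T\log2T\leq2000(2T)^2$. Hence

$$
\frac{\log\|W\|_{\rm HS}}{qn}\leq Ty\log(1+2/y)\leq\frac{2+\log_22000}{2000}<\frac1{100}.
$$

As $2q\leq n/50$, the desired norm is at most $e^{n/100}e^{-n/20}=e^{-n/25}$. ∎

*Proof of Theorem 4.5. Step 1: interference.* It suffices to take a pure input $\psi$. For any word $u$, expand $u(U)^\dagger Ou(U)$ in monomials of degree at most $r$. Every coefficient has modulus at most one. Thus, pointwise in the branches,

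$$
|\langle\psi|v(U)^\dagger Ou(U)|\psi\rangle|
\leq\sum_{|S|\leq r}|\langle\psi|(v^{-1}u)(U)\,\gamma_S|\psi\rangle| .
$$

For $u\neq v$, Lemma C.1 bounds the $L^q$ norm by $(2n+1)^re^{-n/25}$. There are at most $(2L+1)^T$ words, so $(\sum_u|a_u|)^2\leq(2L+1)^Tz$. This proves (7).

Under the additional hypotheses, the largest permitted even $q$ is at least $n/(4000T^2\log2T)$. Markov's inequality and (11) give the probability bound.

*Step 2: word amplitudes.* Adjoin a time index by setting $\mathbf B_s=\sum_t|t\rangle\langle t-1|\otimes B_{t,s}$. View a sequence of letters as a walk $g\mapsto sg$ on the free-group tree, with the ordered product of these matrices as its weight.

For $s\neq e$, let $\mathbf F_s$ sum the walks from $e$ that first reach $s$ at their last step. Let $\mathbf G$ sum all walks from $e$ to $e$, including the empty walk. Decomposition by the first step gives

$$
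\mathbf F_s=\mathbf B_s+\mathbf F_s\Big(\mathbf B_e+\sum_{s'\neq e,s}\mathbf F_{s'^{-1}}\mathbf B_{s'}\Big),\qquad
\mathbf G=\mathbb I+\mathbf G\Big(\mathbf B_e+\sum_{s\neq e}\mathbf F_{s^{-1}}\mathbf B_s\Big).
$$

Every $\mathbf B_s$ advances time, so $T+1$ iterations from zero solve these equations. A walk ending at the reduced word $u=s_j\cdots s_1$ must visit each vertex of the geodesic to $u$. Splitting at the first visits yields

$$
a_u=\langle T,1|\,\mathbf G\,\mathbf F_{s_j}\cdots\mathbf F_{s_1}\,|0,1\rangle .
$$

*Step 3: summation.* Let $R_s$ be the action of the letter $s$ on the vector of Majorana moments of degree at most $r$. The contribution of $u$ to $\mathcal L^{\rm cl}$ is a fixed matrix element of the product of the matrices $\mathbf F_s\otimes\overline{\mathbf F_s}\otimes R_s$ along $u$. Sum these products recursively by length and last letter, excluding a letter followed by its inverse. There are $O(LT)$ partial sums, and each matrix has dimension at most $m^2(T+1)^2(2n+1)^r$. ∎

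## Appendix D. Training

We repeatedly use the change-of-measure inequality

$$
\nu\leq e^\kappa\nu_0\quad\Longrightarrow\quad
\|f\|_{L^p(\nu)}\leq e^{\kappa/p}\|f\|_{L^p(\nu_0)}. \tag{12}
$$

When $\kappa=O(cn^2)$, the factor is $e^{O(cn)}$. Unless a law is specified, function norms below refer to $\nu_0$.

### D.1 Derivatives in the smooth setting

Write $\nabla^2f$ for the matrix $(\partial_i\partial_jf)$, and let

$$
f^\#(\theta)=\sup\{|f(\theta')|:\operatorname{dist}(\theta',\theta)\leq1/M\}.
$$

**Lemma D.1.** *Let $R=(nr+L^2)(T+1)$ and $\Lambda=2(r+1)\sqrt{T+1}$. In the smooth setting,*

$$
|\nabla\mathcal L^{\rm cl}|\leq\Lambda,\qquad
\|\nabla^2F^{\rm cl}\|_\infty\leq2\Lambda^2,\qquad
\|\nabla^2F^{\rm cl}\|_1\leq4R\Lambda^2 . \tag{13}
$$

*Moreover,*

$$
\|\mathcal I^\#\|_{L^p}\leq e^2\varepsilon_p,\qquad
\big\|\,|\nabla(F-F^{\rm cl})|^\#\big\|_{L^p}\leq e^2(2M+\Lambda)\varepsilon_p . \tag{14}
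$$

*Proof. Step 1: operator norms.* Since $\sum|o_S|\leq1$, it suffices to bound the derivatives of $\mathcal L^{\rm cl}$ for a single monomial $\gamma_S$. Put $m_x=\operatorname{Tr}[\gamma_SU_x\rho U_x^\dagger]$.

A branch direction $\sum_{a<b}y_{ab}\gamma_a\gamma_b$ rotates real linear combinations of the Majorana operators at speed at most $2(\sum y_{ab}^2)^{1/2}$. Differentiating $m_x$ inserts such a generator in one of at most $r$ Majorana factors, at one of $T$ layers. For unit directions, Cauchy–Schwarz bounds its first derivatives by $2r\sqrt T$ and its mixed second derivatives by $4r^2T$.

For a unit column $w$ of a mixer, the first derivative of $(|w_j|^2)_j$ in direction $Y$ has $\ell^1$ norm at most $2\|Y\|_\infty$. A mixed second derivative has norm at most $4\|Y\|_\infty\|Y'\|_\infty$. Sum over path labels from last to first, also allowing the final label to vary. This bounds the $\ell^1$ norms of the first and second unit-direction derivatives of $(|a_x|^2)_x$ by $2\sqrt{T+1}$ and $4(T+1)$. The product rule now gives

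$$
|\nabla\mathcal L^{\rm cl}|\leq\Lambda,\qquad \|\nabla^2\mathcal L^{\rm cl}\|_\infty\leq\Lambda^2 .
$$

*Step 2: the trace norm.* Fix a path and let $V_t$ be the product of its branches after layer $t$. Consider branch directions whose component at $(t,x_t)$ commutes with $V_t^\dagger\gamma_aV_t$, for every $t$ and $a\in S$. They form a subspace of codimension at most $2nrT$.

Successive movements in two such directions leave every backward-evolved $\gamma_a$ unchanged, by downward induction on $t$. The second-derivative form of $m_x$ therefore vanishes when both arguments lie in this subspace. Its rank is at most $4nrT$, and its trace norm is at most $4nrT\Lambda^2$.

Averaging with weights $|a_x|^2$ gives the same bound for the branch–branch block of $\nabla^2\mathcal L^{\rm cl}$. The remaining rows and columns form two matrices, each of rank at most $L^2(T+1)$ and norm at most $\Lambda^2$. They contribute at most $2L^2(T+1)\Lambda^2$.

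Finally, composition with $\varphi_j$ multiplies this matrix by a number of modulus at most one and adds a rank-one matrix of norm at most $\Lambda^2$. This proves (13).

*Step 3: neighborhoods.* Every point within distance $1/M$ of $\theta$ has the form $e^{\sum y_iX_i}\theta$ with $|y_i|\leq1/M$. For $f=\mathcal I$ or $f=\partial_i\mathcal I$, Taylor expansion gives

$$
f^\#\leq\sum_{h\geq0}\frac{M^{-h}}{h!}\sum_{i_1,\ldots,i_h}|\partial_{i_1}\cdots\partial_{i_h}f| .
$$

Lemma B.1 implies $\|f^\#\|_{L^p}\leq e^2\|f\|_{L^p}$. Theorem 4.2, with $z\leq1$, gives $\|\mathcal I\|_{L^p}\leq\varepsilon_p$, and hence $\|\partial_i\mathcal I\|_{L^p}\leq2\varepsilon_p$. The chain rule gives

$$
|\nabla(F-F^{\rm cl})|\leq\frac1N\sum_j\big(|\nabla\mathcal I_j|+\Lambda|\mathcal I_j|\big).
$$

Together these estimates prove (14). ∎

### D.2 Thermal training

*Proof of Theorem 5.2. Step 1: the density bound.* Let $H$ be either $F$ or $F^{\rm cl}$, so that $0\leq H\leq1$. Both dynamics preserve the measure $e^{\beta(1-H)}\nu_0$, which dominates $\nu_0$. Markov kernels preserve domination, so the law at every time is at most $e^{\beta(1-H)}\nu_0\leq e^\beta\nu_0$.

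The dominating measure increases with $\beta$. The same induction therefore covers a nondecreasing schedule. A proposed Metropolis point also has law at most $e^\beta\nu_0$, since the proposal kernel preserves $\nu_0$.

*Step 2: Metropolis coupling.* Put $E=F-F^{\rm cl}$. By (3), $\|E\|_{L^p}\leq2\varepsilon_p$. Give the two chains the same initialization, proposals, and acceptance randomness until they first disagree. From a common point $\theta$ with proposal $\theta'$, their acceptance probabilities differ by at most $\beta(|E(\theta)|+|E(\theta')|)$.

By Step 1 and (12), the probability of a disagreement during $S$ steps is at most

$$
4S\beta e^{\beta/p}\varepsilon_p\leq e^{-n/20+O(cn)}\leq e^{-cn}.
$$

For reused circuits and normalized losses, use (7), (11), and the largest permitted even $q$ in place of $p$. If $\beta\leq cn^2/(T^2\log2T)$, then $\beta/q\leq4000cn$, and the same conclusion follows.

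*Step 3: Langevin paths.* Let $\mathsf P$ and $\mathsf P^{\rm cl}$ be the path laws on $[0,t_*]$. The diffusions have the same noise and bounded continuously differentiable drifts. Girsanov's formula gives

$$
D(\mathsf P^{\rm cl}\|\mathsf P)
=\frac\beta4\int_0^{t_*}\mathbb E_{\mathsf P^{\rm cl}}|\nabla E(\theta_t)|^2\,dt
\leq\frac{\beta t_*}4\,e^{2\beta/p}\big\|\,|\nabla E|\,\big\|_{L^p}^2 .
$$

By (14), this is at most $e^{-n/10+O(cn)}$. Pinsker's inequality proves (ii). ∎

### D.3 Gradient descent

*Proof of Theorem 5.3. Step 1: one classical update.* Put $v=-\eta\nabla F^{\rm cl}$ and $\Theta(\theta)=e^{v(\theta)}\theta$. Identify tangent spaces with the Lie algebra by right translation. Differentiating the exponential gives

$$
d\Theta(Y)=e^{\operatorname{ad}v}(Y+BY),\qquad
BY=\int_0^1e^{-u\operatorname{ad}v}(\partial_Yv)\,du .
$$

The maps $e^{u\operatorname{ad}v}$ are orthogonal. By (13),

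$$
\|B\|_\infty\leq2\eta\Lambda^2\leq\tfrac12,\qquad \|B\|_1\leq4\eta R\Lambda^2 .
$$

Thus $\Theta$ has Lipschitz constant at most $1+2\eta\Lambda^2$. Its Jacobian has modulus at least $e^{-2\|B\|_1}$, because $|1+\lambda|\geq e^{-2|\lambda|}$ for $|\lambda|\leq1/2$, and the eigenvalue moduli sum to at most the trace norm.

A local diffeomorphism of the compact connected manifold $\mathcal M$ is a covering map. Since $\Theta$ is homotopic to the identity, this covering has one sheet. The change-of-variables formula therefore shows that every $\vartheta_s$ has law at most $e^{8R\tau}\nu_0\leq e^{8cn^2}\nu_0$.

*Step 2: accumulated error.* Define

$$
\Xi=\sum_{s<S}\eta_s\,|\nabla(F_s-F_s^{\rm cl})|^\#(\vartheta_s).
$$

The hypotheses give $\sum_s\eta_s\leq\tau\leq cn$. By (12) and (14), both $e^{2\tau}\Xi$ and $\mathcal I^\#(\vartheta_S)$ have $L^p$ norm at most $e^{-n/20+O(cn)}$. By (10), both are at most $e^{-n/30}\leq1/M$, except with probability $e^{-cn^2}$.

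*Step 3: comparison of the runs.* Let $d_s=\operatorname{dist}(\theta_s,\vartheta_s)$. The exponential map is $1$-Lipschitz, since its differential is an average of orthogonal maps. Whenever $d_s\leq1/M$,

$$
d_{s+1}\leq(1+2\eta_s\Lambda^2)d_s+\eta_s\,|\nabla(F_s-F_s^{\rm cl})|^\#(\vartheta_s).
$$

On the event in Step 2, induction gives $d_s\leq e^{2\tau}\Xi\leq e^{-n/30}$ for all $s$. For the test loss,

$$
|\mathcal L(\theta_S)-\mathcal L^{\rm cl}(\vartheta_S)|\leq\mathcal I^\#(\vartheta_S)+\Lambda d_S\leq e^{-cn}.\qquad∎
$$

### D.4 Uniformity over mixers

*Proof of Theorem 5.4.* Fix the branches and let $I_*$ be the supremum of $|\mathcal I|$ over unitary mixers. Along a curve $C_t\mapsto e^{sY_t}C_t$, the frequencies of $\mathcal I$ have modulus at most $2\sum_t\|Y_t\|_\infty$. Bernstein's inequality bounds its change over $0\leq s\leq1$ by $2I_*\sum_t\|Y_t\|_\infty$.

Choose an operator-norm $\delta$-net of $\mathrm U(L)$ with $\delta=1/(8(T+1))$. A volume bound gives such a net with at most $(1+2/\delta)^{2L^2}$ elements. The product net has at most $e^\kappa$ points, where

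$$
\kappa=2L^2(T+1)\log\big(17(T+1)\big)=O(cn^2).
$$

Each mixer is joined to a net point by a generator of norm at most $\pi\delta/2$. The resulting change in $\mathcal I$ is at most $\pi I_*/8$. Hence $I_*\leq2\max_{\rm net}|\mathcal I|$, and Theorem 4.2 gives

$$
\|I_*\|_{L^p}\leq2e^{\kappa/p}\varepsilon_p .
$$

Apply (10). ∎

## Appendix E. Sharpness and equilibrium

We need a small-ball estimate on $G$. Every element is conjugate to $\exp(\sum_jt_j\gamma_{2j-1}\gamma_{2j})$ with $|t_j|\leq\pi$. It therefore has the form $\exp(\sum_{a<b}y_{ab}\gamma_a\gamma_b)$ with $|y_{ab}|\leq\pi$. Changing $y$ changes this unitary by at most the $\ell^1$ norm of the change.

A grid of spacing $1/(8n^2)$ thus covers $G$ by $e^{O(n^2\log n)}$ balls of radius $1/4$. Haar invariance gives an absolute constant $b_0$ such that

$$
\alpha:=\Pr\big[\|U-\mathbb I\|_\infty\leq1/4\big]\geq e^{-b_0n^2\log n}. \tag{15}
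$$

We also use the Gibbs variational principle. The law $\pi_\beta\propto e^{-\beta F}\nu_0$ minimizes $\mathbb E_\nu F+\beta^{-1}D(\nu\|\nu_0)$, so every $\nu$ satisfies

$$
\mathbb E_{\pi_\beta}F\leq\mathbb E_\nu F+\beta^{-1}D(\nu\|\nu_0). \tag{16}
$$

*Proof of Theorem 6.1.* (i) For Hadamard mixers and $T=1$,

$$
\mathcal L^{\rm cl}=\tfrac12,\qquad
\mathcal I=\tfrac12\operatorname{Re}\langle0^n|U_{1,2}^\dagger U_{1,1}|0^n\rangle .
$$

The relative unitary is Haar-random. When it lies in the ball in (15), $\mathcal I\geq1/4$.

(ii) Apply (16) to Haar measure conditioned on that event. Since $F=1/4-\mathcal I/2$, we obtain

$$
\mathbb E_{\pi_\beta}\mathcal I\geq\frac14-\frac{2b_0n^2\log n}{\beta}\geq\frac18
$$

when $b\geq16b_0$.

(iii) Condition on the last layer and put $V=U_{T,2}^\dagger U_{T,1}$. There is $g\in G$ for which $g^\dagger Vg$ is diagonal, so $g|0^n\rangle$ is an eigenvector of $V$.

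The products $U_x$ for $x\in[2]^{T-1}$ are pairwise independent and Haar-random. Indeed, for two distinct paths, one contains a Haar-random branch absent from the other. By Chebyshev's inequality, some $U_x$ is within distance $1/4$ of $g$, except with probability at most $(2^{T-1}\alpha)^{-1}$. For sufficiently large $b$, this is at most $e^{-n^2}$.

For that path,

$$
|\langle0^n|U_x^\dagger VU_x|0^n\rangle|\geq\tfrac12 .
$$

Choose permutation mixers to follow $x$ through the first $T-1$ layers. Choose $C_{T-1}$ to split the occupied label equally, and choose $C_T$ to recombine with the phase of this overlap. Then $\mathcal L^{\rm cl}=1/2$ and $\mathcal L\geq3/4$. ∎

*Proof of Proposition 6.2.* The orthonormal pairs in $\mathbb R^{2n}$ form a homogeneous space. In the maximum of the two Euclidean distances, they can be covered by $(3T/\delta)^{4n}$ balls of radius $\delta/T$ centered on orthonormal pairs. Hence the event

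$$
\|U_{t,\ell}^\dagger\gamma_aU_{t,\ell}-\gamma_a\|_\infty\leq\delta/T
\qquad\text{for all }t,\ \ell,\ \text{and }a\in\{1,2\}
$$

has probability at least $e^{-\kappa}$, where $\kappa=4nLT\log(3T/\delta)\leq cn^2$.

On this event, every path satisfies $\|U_x^\dagger Z_1U_x-Z_1\|_\infty\leq2\delta$, and therefore $F^{\rm cl}\leq\delta$. Let $\nu$ be the conditioned law. Equations (3) and (12) give

$$
\mathbb E_\nu F\leq\delta+e^{\kappa/p}\varepsilon_p\leq\delta+e^{-cn}.
$$

Since $D(\nu\|\nu_0)\leq\kappa\leq\beta\delta$, inequality (16) completes the proof. ∎
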